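# A convergence criterion for the secant method that does not degenerate as the Lipschitz constant grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a semilocal convergence theorem for the secant method in Banach spaces under a Lipschitz condition with constant $K$ and a center-Lipschitz condition with constant $K_0\le K$. Let $d<1/K_0$ bound the distance between the starting points, and let $\eta$ bound the first step. For every $K>K_0$ our criterion is strictly weaker than the convergence of the increasing majorizing sequence of Argyros and Hilout. It holds for all $K$ when $K_0\eta\le0.13(1-K_0d)^2$. For $K\ge100K_0$ it does not depend on $K$, and it is necessary and sufficient for convergence on the whole class defined by the two Lipschitz conditions. Approximations of the derivative in this class need not satisfy the secant equation. For those that do, $0.13$ can be replaced by $0.15$.

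*Keywords:* secant method; semilocal convergence; Banach space; center-Lipschitz condition; majorizing sequence; optimal criterion

*MSC 2020:* 65J15, 65H10, 47J25

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are Banach spaces and $\mathcal L(\mathcal X,\mathcal Y)$ is the space of bounded linear operators between them. The open and closed balls of radius $R$ about $w$ are written $U(w,R)$ and $\overline U(w,R)$. Given a Fréchet-differentiable operator $F$ from a convex set $\mathcal D\subseteq\mathcal X$ into $\mathcal Y$, we seek a solution $x^\star$ of
$$F(x)=0\tag{1.1}$$
by the secant method
$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n),\qquad n=0,1,\dots\tag{1.2}$$
Here $\delta F\colon\mathcal D\times\mathcal D\to\mathcal L(\mathcal X,\mathcal Y)$ approximates the derivative, and $\delta F(x,x)=F'(x)$. The standard example is the mean value of $F'$ on the segment $[x,y]$.

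A semilocal theorem deduces convergence from information near the starting points $x_{-1},x_0\in\mathcal D$. The usual information is the following, where $A=\delta F(x_{-1},x_0)$.

- $(\mathcal H_1)$ $A$ has a bounded inverse, $\|x_0-x_{-1}\|\le d$ and $\|A^{-1}F(x_0)\|\le\eta$.
- $(\mathcal H_2)$ $\|A^{-1}(\delta F(x,y)-F'(z))\|\le K(\|x-z\|+\|y-z\|)$ for $x,y,z\in\mathcal D$.
- $(\mathcal H_3)$ $\|A^{-1}(\delta F(x,y)-F'(x_0))\|\le K_0(\|x-x_0\|+\|y-x_0\|)$ for $x,y\in\mathcal D$.

Taking $z=x_0$ shows that we may assume $K_0\le K$. The classical criterion is
$$Kd+2\sqrt{K\eta}\le1;\tag{1.3}$$
see Potra [10] and Potra and Pták [11]. Argyros [1] used $(\mathcal H_3)$ to bound the inverses in (1.2) more closely. The work nearest to ours is that of Argyros and Hilout [5]. Their main result, Theorem 2.11, majorizes (1.2) by
$$\begin{gathered}t_0=d,\qquad t_1=d+\eta,\qquad t_2=t_1+\frac{K_0t_1\eta}{1-K_0t_1},\\ t_{n+2}=t_{n+1}+\frac{K(t_{n+1}-t_{n-1})(t_{n+1}-t_n)}{1-K_0(t_{n+1}+t_n-d)},\qquad n\ge1,\end{gathered}\tag{1.4}$$
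under conditions that keep all the denominators positive. Later studies refine the majorizing sequences [3] or compute the Lipschitz constants on smaller regions [4].

Convergence without a Lipschitz condition has also been studied: see Hernández and Rubio [8] for the secant method, and [2], [6], [7] for Newton and Newton-like methods under center conditions. For instance, Dubin's condition [6] for Newton's method reads $K_0\eta\le(3-2\sqrt2)/2\approx0.086$ in our notation. We know of no published criterion for (1.2) that has been shown to be necessary for some $K>K_0$.

In (1.4), the distance from $x_n$ to $x_0$ is bounded by the sum of all previous steps. This is wasteful when $K>K_0$. We instead bound the steps and the positions separately, and we locate $x_n$ by its distance from the modified Newton iteration started at $x_1$. Assume $K_0d<1$ and put
$$\nu=K_0d,\qquad h=\frac{K_0\eta}{(1-\nu)^2},\qquad \kappa=\frac K{K_0},\qquad\lambda=\frac{K_0}{1-\nu}.\tag{1.5}$$
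The resulting criterion (Theorem 2.7) has three properties.

1. It holds whenever the denominators in (1.4) are positive, with error bounds at least as good. For each $\kappa>1$ and each $\nu$ it admits strictly larger values of $h$.
2. It holds for every $\kappa$ if $h\le0.13$. In contrast, (1.4) requires $h<\kappa^{-1/3}$.
3. If $\kappa\ge100$ and the criterion fails, then the secant method fails for some problem on $\mathbb R^2$ satisfying $(\mathcal H_1)$–$(\mathcal H_3)$ (Theorem 2.9). In this range, therefore, no criterion in terms of $K,K_0,\eta,d$ can be weaker for this class. The exact threshold for $h$ lies between $0.13$ and $0.1367$.

For $\kappa=1$ the criterion is the sharp condition (1.3). For $1<\kappa<100$ we do not prove that it is optimal, only that its threshold for $\eta$ is within a factor $25/13$ of the optimal one. If $\delta F$ also satisfies the secant equation, we show that $h\le0.15$ suffices for every $K$ (Theorem 2.10).

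Section 2 studies the majorizing sequences and then proves the convergence and optimality theorems. Section 3 gives examples.

## 2. Semilocal convergence analysis

We begin with the scalar sequences. Let $h>0$, $0\le\nu<1$, $1\le\kappa\le\infty$ and $\xi=(1-\nu)h$. Define
$$m_0=0,\qquad m_1=\xi,\qquad m_{n+1}=h+m_n^2\quad(n\ge1),\qquad\Delta_n=m_{n+1}-m_n .$$
Start from $q_0=q_1=0$ and $\sigma_0=\xi$, write $r_n=m_n+q_n$, and for $n\ge1$ set
$$\begin{aligned}k_n&=r_{n-1}+r_n,\\ \varepsilon_n&=\min\{\Delta_n+(1+m_n+r_n)q_n,\ \kappa(\sigma_{n-2}+\sigma_{n-1})\sigma_{n-1}\},\\ \sigma_n&=\varepsilon_n/(1-k_n),\\ q_{n+1}&=(m_n+r_n)q_n+k_n\sigma_n .\end{aligned}\tag{2.1}$$
The second entry of the minimum is omitted if $n=1$ or $\kappa=\infty$. If $k_n\ge1$, the recursion stops and $\sigma_n$ is undefined. After scaling, $r_n$ will bound the distance to $x_0$, $\varepsilon_n$ the residual and $\sigma_n$ the step.

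We call $(h,\nu,\kappa)$ **admissible** if $k_n<1$ for all $n$ and $\sigma_n\to0$.

From (2.1) we get
$$r_{n+1}=h+r_n^2+k_n\sigma_n\qquad(n\ge1).\tag{2.2}$$
For $h<1$ the first terms satisfy
$$r_2=\frac h{1-\xi},\qquad h+h\xi\le r_2\le h+\frac{h\xi}{1-h},\qquad \sigma_1=r_2-\xi\ge h^2,\qquad q_2=\xi\sigma_1.\tag{2.3}$$
For $h\le1/4$ put $\rho=(1-\sqrt{1-4h})/2$. The solutions of $t=h+t^2$ are $\rho$ and $1-\rho$.

**Lemma 2.1.** *The following assertions hold.*

(a) *If $(h,\nu,\kappa)$ is admissible, so is $(h',\nu,\kappa')$ for $0<h'\le h$ and $1\le\kappa'\le\kappa$.*

(b) *$r_{n+1}\le r_n+\sigma_n$ whenever $\sigma_n$ is defined.*

(c) *If $h\le1/4$, then $m_n$ increases to $\rho$. If $(h,\nu,\kappa)$ is admissible, then $h\le1/4$, $r_n<1-\rho$ for all $n$, and $r_n\to\rho$.*

*Proof.* (a) We have $\Delta_1=\nu h+\xi^2$ and $\Delta_{n+1}=(m_n+m_{n+1})\Delta_n$ for $n\ge1$. So $\Delta_n>0$, and $m_n$ and $\Delta_n$ are nondecreasing in $h$. By induction, all terms in (2.1) are nondecreasing in $h$ and $\kappa$ as long as they are defined.

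(b) Equality holds for $n=0$. For $n\ge1$, (2.2) shows that the claim is equivalent to $h+r_n^2-r_n\le\varepsilon_n$. The first entry of the minimum equals $h+r_n^2-r_n+2q_n$. For the second entry, with $n\ge2$, (2.2) and induction give
$$h+r_n^2-r_n=k_n(r_n-r_{n-1})-k_{n-1}\sigma_{n-1}\le(r_n-r_{n-2})\sigma_{n-1}\le(\sigma_{n-2}+\sigma_{n-1})\sigma_{n-1}.$$

(c) The increasing sequence $m_n$ is bounded exactly when $h\le1/4$, and then its limit is $\rho$. For an admissible triple it is bounded, since $m_n\le k_n<1$. If $r_n\ge1-\rho$, then (2.2) gives $r_{n+1}\ge1-\rho$, so $k_{n+1}\ge1$, which is excluded.

By (2.2), $\ell=\limsup r_n$ satisfies $\ell=h+\ell^2$. Along a subsequence with $r_n\to\ell$ we also have $r_{n+1}\to\ell$, so $2\ell\le1$. Hence $\ell=\rho$. Since $r_n\ge m_n$, it follows that $r_n\to\rho$. □

Let $h^\star(\nu,\kappa)$ be the supremum of the admissible values of $h$. The next lemma allows admissibility to be verified in finitely many steps. It applies the classical condition (1.3) at a later index; the idea of testing at a later index appears in [5, Lemma 2.3].

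**Lemma 2.2.** *Let $\kappa<\infty$. Suppose that for some $N\ge1$ we have $k_j<1$ for $j<N$ and*
$$\kappa\sigma_{N-1}+2\sqrt{\kappa\varepsilon_N}\le1-k_N.\tag{2.4}$$
*Then $(h,\nu,\kappa)$ is admissible. Conversely, if the triple is admissible and $h<1/4$, then (2.4) holds strictly for all large $N$, and $h<h^\star(\nu,\kappa)$.*

*Proof.* Put $b_N=1-k_N-\kappa\sigma_{N-1}$ and $b_{n+1}=b_n-2\kappa\sigma_n$. We show by induction that
$$2\sqrt{\kappa\varepsilon_n}\le b_n\le1-k_n-\kappa\sigma_{n-1}\qquad(n\ge N).$$
If this holds at $n$, then $b_n>0$, $k_n<1$ and $\varepsilon_n\ge(b_n+\kappa\sigma_{n-1})\sigma_n$. Thus $b_n^2\ge4\kappa b_n\sigma_n$, which gives $b_{n+1}>0$. Moreover,
$$b_{n+1}^2\ge4\kappa(\varepsilon_n-b_n\sigma_n+\kappa\sigma_n^2)\ge4\kappa^2(\sigma_{n-1}+\sigma_n)\sigma_n\ge4\kappa\varepsilon_{n+1}.$$
The upper bound for $b_{n+1}$ follows from $k_{n+1}\le k_n+\sigma_{n-1}+\sigma_n$, which holds by Lemma 2.1(b). Since all $b_n$ are positive, $\sum\sigma_n<\infty$.

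For the converse, the left side of (2.4) tends to $0$ and the right side to $1-2\rho>0$. A strict inequality at a fixed $N$ persists when $h$ is slightly increased. □

For $\kappa=N=1$, condition (2.4) is $2\sqrt{h-\xi+\xi^2}\le1-2\xi$. Hence
$$(h,\nu,1)\text{ is admissible if and only if }h\le1/4.\tag{2.5}$$

The next two lemmas concern $\kappa=\infty$. In this case (2.1) gives
$$\sigma_n=\Delta_n+q_n+q_{n+1},\qquad k_{n+1}=2m_n+\sigma_n\qquad(n\ge0),\tag{2.6}$$
$$(1-k_n)q_{n+1}=(m_n+r_n+k_n)q_n+k_n\Delta_n\qquad(n\ge1).\tag{2.7}$$
For $h<5/36$, that is, $\rho<1/6$, we write
$$g_n=\rho-m_n,\qquad Q=\frac{1-6\rho}5,\qquad\gamma=\frac{2(\rho+Q)}{1-2(\rho+Q)}=\frac{2-2\rho}{3+2\rho}.$$
For $n\ge1$ we then have
$$g_{n+1}=\rho^2-m_n^2=(\rho+m_n)g_n\le\tfrac13g_n,\qquad\Delta_n=g_n-g_{n+1}\ge\tfrac23g_n.\tag{2.8}$$
If $0.13\le h<5/36$, then $0.5<\gamma<0.52$.

**Lemma 2.3.** *Let $\kappa=\infty$ and $h<5/36$. Suppose that for some $N\ge1$ the term $q_N$ is defined, $k_N\le2(\rho+Q)$ and $q_N+\gamma g_N<Q$. Then $(h,\nu,\infty)$ is admissible.*

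*Proof.* Put $V_n=q_n+\gamma g_n$ and $\mu=1-(Q-V_N)<1$. Suppose that $V_n\le V_N$ and $k_n\le2(\rho+Q)$. Then $k_n<1$ and
$$m_n+r_n+2k_n\le6\rho+4Q+V_N=\mu .$$
By (2.7), $q_{n+1}\le\mu q_n+\gamma\Delta_n$. Hence $V_{n+1}\le V_n$ and $k_{n+1}\le2(\rho+V_N)$. These estimates therefore hold for all $n\ge N$. Since $\Delta_n\to0$, we get $q_n\to0$, and $\sigma_n\to0$ by (2.6). □

**Lemma 2.4.** *Let $\kappa=\infty$, $0\le\nu<1$ and $h_1=12299/90000=0.13665\ldots$*

(a) *The triple $(0.13,\nu,\infty)$ is admissible.*

(b) *The triple $(h_1,\nu,\infty)$ is not admissible.*

(c) *If $h\le h_1$ and $(h,\nu,\infty)$ is not admissible, then $99\sigma_n\ge2k_{n+1}$ whenever $\sigma_n$ is defined.*

*Proof.* (a) Here $0.1535<\rho<0.1536$ and $Q>0.0156$. By (2.3), $k_2<0.28<2\rho$ and $q_2\le0.13\xi-0.85\xi^2$. Since $g_2=\rho^2-\xi^2$,
$$q_2+\gamma g_2\le0.52\cdot0.0236+0.13\xi-1.35\xi^2\le0.012272+\frac{0.0169}{5.4}<0.0155 .$$
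So Lemma 2.3 applies with $N=2$.

(b) Here $\rho=49/300$, $Q=0.004$ and $0.008<\rho^2-h^2<0.0081$. Assume that $k_n<1$ for all $n$. We prove that
$$q_n\ge Q-g_n/4\qquad(n\ge3),\tag{2.9}$$
which by (2.6) prevents $\sigma_n\to0$.

For $0<\xi\le h$ we have the positive lower bounds
$$q_2\ge h\xi-(1-h)\xi^2,\qquad\Delta_2\ge h^2-(1-2h)\xi^2,\qquad k_2\ge h+\xi,\qquad m_2+r_2\ge2h .$$
Also $(1-k_2)^{-1}\ge(1+\xi)/(1-h)$. Substituting in (2.7) and (2.8) gives
$$q_3+\frac{g_3}4\ge\frac{h^3+(4h^2+h^3)\xi-3h(1-3h)\xi^2-(2-5h^2)\xi^3-(2-3h)\xi^4}{1-h}+\frac{(\rho+h)(\rho^2-\xi^2)}4 .$$
The right side is concave in $\xi\in[0,h]$. At $\xi=0$ it exceeds $0.0049$. At $\xi=h$ the first numerator equals $8h^4(1+h)$, and the right side exceeds $0.0042$. This proves (2.9) for $n=3$.

Suppose (2.9) holds up to some $n\ge3$, and put $p=Q-g_n/4$. Since $g_n\le g_3\le\rho^2-h^2$, we have $0<p\le Q$. We also have $q_{n-1}-Q\ge-g_{n-1}/2$: for $n>3$ this follows from (2.9), and for $n=3$ from $g_2\ge\rho^2-h^2>2Q$. Finally, $g_{n-1}\le g_n/(\rho+h)<3.34g_n$. Using $1=6\rho+5Q$, we obtain
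$$m_n+r_n+2k_n-1=3(q_n-Q)+2(q_{n-1}-Q)-4g_n-2g_{n-1}\ge-15g_n .$$
Since $k_n\ge m_2+m_3\ge2h+h^2>0.29$, (2.7) and (2.8) yield
$$(1-k_n)\Big(q_{n+1}-p-\frac{\Delta_n}4\Big)\ge(m_n+r_n+2k_n-1)p+\frac{5k_n-1}4\Delta_n\ge-0.06g_n+0.075g_n\ge0 .$$
As $p+\Delta_n/4=Q-g_{n+1}/4$, this is (2.9) for $n+1$.

(c) We have $\rho\le49/300$ and $Q\ge0.004$. By (a) and Lemma 2.1(a), $h>0.13$. In view of (2.6), we must show that $97\sigma_n\ge4m_n$. This is clear for $n=0$. For $n\ge1$ it suffices to prove $\sigma_n\ge0.0068$.

Suppose that $\sigma_n<0.0068$. Then $n\ge2$, because $\sigma_1\ge h^2$. By (2.6), $q_n<0.0068$. So $r_n<0.1702$, and $a=m_n+r_n$ lies in $(0.26,0.3335)$. By (2.2),
$$r_{n-1}^2\le r_n-h<\rho^2+0.0068<0.183^2,$$
and hence $k_n<0.3532$. Eliminating $q_n$ between (2.1) and (2.6) gives
$$q_{n+1}=\frac{(a+k_n)\sigma_n-a\Delta_n}{1+a}\le0.52\sigma_n-0.2\Delta_n .$$
By (2.8), $\gamma g_{n+1}\le0.26\Delta_n$. Since $\Delta_n\le\sigma_n$, we get $q_{n+1}+\gamma g_{n+1}\le0.58\sigma_n<Q$. Also $k_{n+1}=2m_n+\sigma_n<2(\rho+Q)$. Lemma 2.3 now shows that the triple is admissible, a contradiction. □

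We next compare (2.1) with the sequence of [5].

**Lemma 2.5.** *Let $\kappa<\infty$, use the notation (1.5), and suppose that all denominators in (1.4) are positive. Then $(h,\nu,\kappa)$ is admissible, $\kappa h^3<1$, and*
$$r_n\le\lambda(t_n-d),\qquad\sigma_n\le\lambda(t_{n+1}-t_n)\qquad(n\ge0).\tag{2.10}$$
*For fixed $\nu$ and $\kappa>1$, the supremum $h_0$ of the values of $h$ for which these denominators are positive satisfies $h_0<h^\star(\nu,\kappa)$.*

*Proof.* Put $\tau_n=\lambda(t_n-d)$. Then (1.4) becomes $\tau_0=0$, $\tau_1=\xi$, $\tau_2=h/(1-\xi)$ and
$$\tau_{n+2}-\tau_{n+1}=\frac{\kappa(\tau_{n+1}-\tau_{n-1})(\tau_{n+1}-\tau_n)}{1-\tau_n-\tau_{n+1}}\qquad(n\ge1).\tag{2.11}$$
So $\tau_n<1$, and $\tau_n$ increases to a limit $\tau$. Induction using Lemma 2.1(b) gives (2.10), and admissibility follows.

The numbers $c_n=\tau_{n+1}(1-\tau_{n-1}-\tau_n)+\tau_{n-1}\tau_n$ satisfy
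$$c_1=h,\qquad c_{n+1}-c_n=(\kappa-1)(\tau_{n+1}-\tau_{n-1})(\tau_{n+1}-\tau_n),\qquad c_n\to\tau-\tau^2\le\tfrac14 .$$
Thus $h\le1/4$, and $h<1/4$ if $\kappa>1$. By (2.3), $1>\tau_3-\tau_2\ge\kappa\tau_2(\tau_2-\tau_1)\ge\kappa h^3$.

For the last assertion we may assume $h_0>0$, since $h^\star\ge0.13$ by Lemmas 2.1(a) and 2.4(a). Let $h\to h_0$ through values with positive denominators. Each denominator in (2.11) exceeds its numerator, because the increments are less than $1$. By induction on $n$, all numerators and denominators have positive limits. So the denominators are positive at $h_0$ too. Hence $h_0$ is admissible and $h_0<1/4$, and Lemma 2.2 gives $h_0<h^\star(\nu,\kappa)$. □

We now turn to equation (1.1).

**Definition 2.6.** Let $0<K_0\le K\le\infty$, $\eta>0$, $d\ge0$ and $K_0d<1$. The class $\mathcal S(K,K_0,\eta,d)$ consists of all problems $(F,\delta F,x_{-1},x_0)$ as in Section 1 that satisfy $(\mathcal H_1)$–$(\mathcal H_3)$. For $K=\infty$, condition $(\mathcal H_2)$ is dropped.

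These are the operator hypotheses of [5, Definition 2.10], without the numerical restrictions of [5, Lemma 2.1]. From now on $h,\nu,\kappa,\lambda$ are given by (1.5).

**Theorem 2.7.** *Let $(F,\delta F,x_{-1},x_0)\in\mathcal S(K,K_0,\eta,d)$, and let $(h,\nu,\kappa)$ be admissible. This is the case, for every $K$, if*
$$K_0\eta\le0.13\,(1-K_0d)^2.\tag{2.12}$$
*Suppose that $\overline U(x_0,R)\subseteq\mathcal D$, where $R=\lambda^{-1}\sup_nr_n$. Then the iterates (1.2) are well defined and converge to a solution $x^\star\in\overline U(x_0,\rho/\lambda)$ of (1.1). For $n\ge1$,*
$$\|x_n-x_0\|\le\frac{r_n}\lambda,\qquad\|x_{n+1}-x_n\|\le\frac{\sigma_n}\lambda,\qquad\|x_n-x^\star\|\le\frac1\lambda\min\Big\{\sum_{j\ge n}\sigma_j,\ \frac{\varepsilon_n}{1-\rho-r_n}\Big\}.\tag{2.13}$$
*The solution is unique in $\overline U(x_0,\rho/\lambda)\cup\big(\mathcal D\cap U(x_0,(1-\rho)/\lambda)\big)$. If $K<\infty$ and $h<1/4$, the R-order of convergence is at least $(1+\sqrt5)/2$.*

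*Proof.* Condition (2.12) implies admissibility by Lemmas 2.1(a) and 2.4(a).

*Step 1: normalization.* Put $P=F'(x_0)$. By $(\mathcal H_3)$, $\|I-A^{-1}P\|\le\nu<1$. So $P$ is invertible and $\|P^{-1}A\|\le1/(1-\nu)$. For $x,y\in\mathcal D$ write $u=\lambda(x-x_0)$, $v=\lambda(y-x_0)$, and define
$$T(u)=u-\lambda P^{-1}F(x),\qquad E(u,v)=I-P^{-1}\delta F(x,y).$$
Then $\|T(0)\|\le h$, $\|E(u,v)\|\le\|u\|+\|v\|$ and $T'(u)=E(u,u)$. The mean value inequality gives
$$\|T(u)-T(v)\|\le(\|u\|+\|v\|)\|u-v\|,\qquad\|T(u)\|\le h+\|u\|^2.\tag{2.14}$$
Put $u_n=\lambda(x_n-x_0)$, $s_n=u_{n+1}-u_n$, $f_n=T(u_n)-u_n$ and $E_n=E(u_{n-1},u_n)$. The method becomes
$$(I-E_n)s_n=f_n,\quad\text{or equivalently}\quad u_{n+1}=T(u_n)+E_ns_n.\tag{2.15}$$
We have $\|u_1\|\le\lambda\eta=\xi$ and $\|E_0\|\le\nu/(1-\nu)$. Hence
$$\|f_1\|=\|T(u_1)-T(0)-E_0u_1\|\le\xi^2+\nu h=\Delta_1.$$
If $K<\infty$ and $n\ge2$, apply $(\mathcal H_2)$ to the identity
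$$F(x_n)=\int_0^1\big(F'(x_{n-1}+t(x_n-x_{n-1}))-\delta F(x_{n-2},x_{n-1})\big)(x_n-x_{n-1})\,dt .$$
As long as the iterates lie in $\mathcal D$, this gives
$$\|f_n\|\le\kappa(\|s_{n-2}\|+\|s_{n-1}\|)\|s_{n-1}\|.\tag{2.16}$$

*Step 2: the comparison sequence.* Let $y_1=u_1$ and $y_{n+1}=T(y_n)$. This is the modified Newton method, and its majorization is classical [9]. By (2.14) and induction,
$$\|y_n\|\le m_n\le\lambda R,\qquad\|y_{n+1}-y_n\|\le\Delta_n .$$
So $y_n$ converges to a fixed point $u^\star$ of $T$ with $\|u^\star\|\le\rho$. The point $x^\star=x_0+u^\star/\lambda$ solves (1.1).

*Step 3: the secant iterates.* We prove by induction that $u_n$ is defined and
$$\|u_n-y_n\|\le q_n,\qquad\|s_{n-1}\|\le\sigma_{n-1}.\tag{2.17}$$
This holds for $n=1$. Suppose it holds up to $n$. Then $\|u_j\|\le r_j$ for $0\le j\le n$, so $x_j\in\mathcal D$. From
$$f_n=(T(u_n)-T(y_n))+(y_{n+1}-y_n)+(y_n-u_n)$$
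and (2.14) we get $\|f_n\|\le(m_n+r_n)q_n+\Delta_n+q_n$. Together with (2.16), this gives $\|f_n\|\le\varepsilon_n$.

Since $\|E_n\|\le k_n<1$, the operator $I-E_n$ is invertible and $\|s_n\|\le\sigma_n$. Finally,
$$\|u_{n+1}-y_{n+1}\|=\|T(u_n)-T(y_n)+E_ns_n\|\le(m_n+r_n)q_n+k_n\sigma_n=q_{n+1}.$$
This proves (2.17). By Lemma 2.1(c), $q_n\to0$, so $u_n\to u^\star$. The bounds (2.13) follow from (2.17) and
$$\|u_n-u^\star\|\le\|f_n\|+\|T(u_n)-T(u^\star)\|\le\varepsilon_n+(r_n+\rho)\|u_n-u^\star\|.$$

If $K<\infty$ and $h<1/4$, then $\sigma_{n+1}\le C(\sigma_{n-1}+\sigma_n)\sigma_n$ for some constant $C$. Hence $\sigma_n$ is eventually decreasing, and eventually $\sigma_{n+1}\le2C\sigma_{n-1}\sigma_n$. This Fibonacci recursion for $\log(2C\sigma_n)$ gives the stated order.

*Step 4: uniqueness.* If $T(v)=v$, then $\|v\|\le h+\|v\|^2$. So $\|v\|\le\rho$ or $\|v\|\ge1-\rho$. In the first case, let $a_0=0$ and $a_{n+1}=h+a_n^2$. By (2.14) and induction, $\|T^n(0)\|\le a_n$ and $\|v-T^n(0)\|\le\rho-a_n\to0$. Thus $T$ has only one fixed point of norm at most $\rho$. □

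**Remark 2.8.** (a) When the denominators in (1.4) are positive, put $t^\star=\lim t_n$. Lemma 2.5 then gives $R\le t^\star-d$, and the error bound in (2.13) is at most the bound $t^\star-t_n$ of [5].

(b) The proof uses $(\mathcal H_3)$ only on $\overline U(x_0,R)$ and at the pair $(x_{-1},x_0)$. It uses $(\mathcal H_2)$ only through (2.16). The constants may therefore be computed on a restricted region containing this ball, in the spirit of [4].

The next theorem gives the converse.

**Theorem 2.9.** *Let the constants be as in Definition 2.6, and consider the assertion*

(P) *for every problem in $\mathcal S(K,K_0,\eta,d)$ with $\mathcal D=\mathcal X$, the iterates (1.2) are well defined and converge to a solution of (1.1).*

*For every $K$, (P) implies $h\le1/4$. If $K=K_0$ or $K\ge100K_0$, then (P) holds if and only if $(h,\nu,\kappa)$ is admissible. For $K\ge100K_0$ this is also equivalent to the admissibility of $(h,\nu,\infty)$, and*
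$$0.13\le h^\star(\nu,\kappa)=h^\star(\nu,\infty)<0.1367 .$$

*Proof.* Suppose first that $h>1/4$. On $\mathbb R$ take the classical example
$$F(x)=K_0x^2-(1-\nu)x+\eta,\qquad\delta F(x,y)=K_0(x+y)-(1-\nu),\qquad x_{-1}=-d,\quad x_0=0 .$$
Then $A=-1$, the problem belongs to the class, and $F$ has no zero. This proves the first assertion. With (2.5) and Theorem 2.7, it also settles the case $K=K_0$.

Now let $K\ge100K_0$. Admissibility of $(h,\nu,\infty)$ implies that of $(h,\nu,\kappa)$, which implies (P). It remains to disprove (P) when $(h,\nu,\infty)$ is not admissible; the bounds on $h^\star$ then follow from Lemma 2.4. Decreasing $\eta$ makes the class smaller, so by Lemma 2.4(b) we may assume $h\le h_1$. All scalar sequences below are those for $\kappa=\infty$.

*The operators.* Let $\mathcal X=\mathcal Y=\mathbb R^2$ with $\|(a,b)\|=|a|+|b|$. The norm of a matrix is then its largest absolute column sum. Define
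$$T(a,b)=(h+a^2,\ -2ab-b|b|),\qquad T'(a,b)=\begin{pmatrix}2a&0\\-2b&-2a-2|b|\end{pmatrix}.$$
Then $T'(0)=0$ and $\|T'(u)-T'(v)\|\le2\|u-v\|$.

Put $u_{-1}=(-\lambda d,0)$. Call a pair $(u,v)$ *separated* if $99\|u-v\|\ge2(\|u\|+\|v\|)$; the pair $(u_{-1},0)$ is separated. Let $\theta(v)=1$ if the second coordinate of $v$ is nonnegative, and $\theta(v)=-1$ otherwise. Set $E(u_{-1},0)=-\lambda d\,I$, and for all other pairs set
$$E(u,v)=\begin{cases}\min\{1,\|u\|+\|v\|\}\begin{pmatrix}0&0\\-\theta(v)&1\end{pmatrix}&\text{if }(u,v)\text{ is separated},\\[3mm]\displaystyle\int_0^1T'(u+t(v-u))\,dt&\text{otherwise.}\end{cases}$$
In all cases $E(u,u)=T'(u)$ and $\|E(u,v)\|\le\|u\|+\|v\|$.

Given $w$, let $S=\|u-w\|+\|v-w\|$. If $(u,v)$ is not separated, then $\|E(u,v)-T'(w)\|\le S$. If it is separated, then
$$\|E(u,v)-T'(w)\|\le\|u\|+\|v\|+2\|w\|\le2(\|u\|+\|v\|)+S\le100S .$$
Now put $x_{-1}=(-d,0)$, $x_0=0$ and
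$$F(x)=\frac{1-\nu}\lambda\big(\lambda x-T(\lambda x)\big),\qquad\delta F(x,y)=(1-\nu)\big(I-E(\lambda x,\lambda y)\big).$$
Then $A=I$ and $\|F(x_0)\|=\eta$. Since $(1-\nu)\lambda=K_0$, the estimates above show that the problem lies in $\mathcal S(100K_0,K_0,\eta,d)\subseteq\mathcal S(K,K_0,\eta,d)$.

*The iterates.* The points $u_n=\lambda x_n$ obey (2.15). We claim that, as long as $k_1,\dots,k_{n-1}<1$,
$$u_n=(m_n,\theta_nq_n),\qquad\theta_n:=(-1)^{n-1}=\theta(u_n),\qquad\|u_n-u_{n-1}\|=\sigma_{n-1}.\tag{2.18}$$
This holds for $n=1$, since $u_1=(\xi,0)$. Suppose it holds up to $n$. Then $\|u_{n-1}\|+\|u_n\|=k_n$, and the pair $(u_{n-1},u_n)$ is separated by Lemma 2.4(c). It is not the initial pair, because $u_n\ne0$.

If $k_n\ge1$, the second column of $I-E_n$ vanishes, and the method breaks down. If $k_n<1$, put $s=(\Delta_n,-\theta_n(q_n+q_{n+1}))$. By (2.6), $\|s\|=\sigma_n$ and $E_ns=(0,-\theta_nk_n\sigma_n)$. Therefore
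$$T(u_n)+E_ns=\big(m_{n+1},\,-\theta_n((m_n+r_n)q_n+k_n\sigma_n)\big)=(m_{n+1},-\theta_nq_{n+1})=u_n+s .$$
So $s$ is the unique solution of (2.15). Since $q_{n+1}>0$, (2.18) holds for $n+1$.

Thus either the method breaks down, or $\|x_{n+1}-x_n\|=\sigma_n/\lambda$ for all $n$ and $\sigma_n\not\to0$. In both cases (P) fails. □

As in [5], the class does not require the secant equation
$$\delta F(x,y)(x-y)=F(x)-F(y)\qquad(x,y\in\mathcal D),\tag{2.19}$$
and the example above does not satisfy it. When (2.19) holds, as it does for the mean value of $F'$, one can go beyond the threshold $h^\star(\nu,\infty)$.

**Theorem 2.10.** *Let $(F,\delta F,x_{-1},x_0)\in\mathcal S(\infty,K_0,\eta,d)$ satisfy (2.19). Suppose that*
$$K_0\eta\le0.15\,(1-K_0d)^2\qquad\text{and}\qquad\overline U(x_0,0.207/\lambda)\subseteq\mathcal D .$$
*Then the iterates $x_n$, $n\ge0$, are well defined, remain in this ball, and converge to the only solution of (1.1) in it.*

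*Proof.* By increasing $\eta$ we may assume $h=0.15$. We use the notation of the proof of Theorem 2.7. Equation (2.19) says that $E_{n+1}s_n=T(u_{n+1})-T(u_n)$. With (2.15), this gives
$$f_{n+1}=(E_{n+1}-E_n)s_n,\qquad(I-E_{n+1})(s_n+s_{n+1})=f_n,\qquad s_{n+1}=E_{n+1}(s_n+s_{n+1})-E_ns_n .$$
Consequently, if $\|E_{n+1}\|<1$,
$$\|f_{n+1}\|\le(\|E_n\|+\|E_{n+1}\|)\|s_n\|,\qquad\|s_{n+1}\|\le\frac{\|E_{n+1}\|\,\|f_n\|}{1-\|E_{n+1}\|}+\|E_n\|\,\|s_n\|.\tag{2.20}$$

By (2.3), $r_2\le0.15+3\xi/17\le3/17$. So $k_2<0.327$ and $1-k_2\ge0.85-1.18\xi$. Moreover,
$$\varepsilon_2=(r_2+2\xi)(r_2-\xi)\le0.0225+0.203\xi-1.79\xi^2<0.0283 .$$
The polynomial $1.79\xi^2-0.2502\xi+0.0115$ has negative discriminant, so $\varepsilon_2<0.04(1-k_2)$. Hence $\sigma_2<0.04$, and (2.2) gives $r_3<0.1943$ and $k_3<0.371$.

Step 3 of the proof of Theorem 2.7 applies for $n=1,2$. Then (2.20) gives $\|f_3\|<0.028$ and $\|s_3\|<0.03$. With $b=0.207$ and $c=0.034$, the inequalities
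$$\|u_{n-1}\|,\|u_n\|\le b,\qquad\|s_n\|\le c,\qquad\|f_n\|\le4bc$$
therefore hold for $n=3$. They pass from $n$ to $n+1$ by (2.14), (2.15) and (2.20), because
$$h+b^2+2bc=0.206925<b,\qquad\beta:=\frac{8b^2}{1-2b}+2b<0.999 .$$
For $n\ge4$, (2.20) now gives $\|s_{n+1}\|\le\beta\max\{\|s_{n-1}\|,\|s_n\|\}$. So $\sum\|s_n\|<\infty$ and $f_n\to0$, and $u_n$ converges to a fixed point of $T$. Since $\rho<b<1-\rho$, uniqueness follows as in Step 4. □

## 3. Numerical examples

**Example 3.1.** Let $K_0=1$, $K=10$, $d=0$ and $\eta=0.16$, so that $h=0.16$, $\lambda=1$ and $\rho=0.2$. Condition (1.3) would require $\eta\le0.025$. Table 1 lists rounded values of (2.1) and (1.4).

| $n$ | $r_n$ | $\varepsilon_n$ | $\sigma_n$ | $t_n$ |
|---|---|---|---|---|
| 1 | 0.1600 | 0.0256 | 0.0305 | 0.1600 |
| 2 | 0.1905 | 0.0156 | 0.0240 | 0.1905 |
| 3 | 0.2047 | 0.0130 | 0.0216 | 0.2798 |
| 4 | 0.2104 | 0.0098 | 0.0168 | 0.4821 |
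| 5 | 0.2112 | 0.0064 | 0.0111 | 2.96 |
| 6 | 0.2093 | 0.0031 | 0.0053 | negative denominator |

*Table 1. The new majorants and the sequence of [5].*

The sequence (1.4) gives no conclusion. However, (2.4) holds with $N=6$, since
$$10\sigma_5+2\sqrt{10\varepsilon_6}<0.47<0.57<1-k_6 .$$
So the triple is admissible. Here $h>h_1$, so the second entry of the minimum in (2.1) is needed. The first entry is the smaller one at $n=2$, and the second at $n=3,\dots,6$.

**Example 3.2.** For $\omega>0$, define on $\mathbb R$
$$F(x)=x-\frac18-2\int_0^xt\cos(\omega t)\,dt .$$
Let $\delta F$ be the ordinary divided difference, and take $x_{-1}=x_0=0$. Then $A=1$, $d=0$ and $\eta=1/8$, and the least center-Lipschitz constant is $K_0=1$. Condition (2.12) holds, so the secant method converges for every $\omega$, with R-order at least $(1+\sqrt5)/2$.

If $\omega\ge16\pi$, there is $\zeta\in[1/16,1/8]$ with $|\sin\omega\zeta|=1$, and then $|F''(\zeta)|\ge\omega/8$. Hence $K\ge\omega/16$ on every interval containing $x_0$ and $x_1=1/8$. For $\omega\ge8192$ we get $\kappa h^3\ge1$. By Lemma 2.5, (1.4) then has a nonpositive denominator, whichever such interval is used to compute $K$.

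## Conclusion

Comparing the secant iterates with the modified Newton iterates gives a criterion that is strictly weaker than that of [5] for every $K>K_0$. It holds for all $K$ when $K_0\eta\le0.13(1-K_0d)^2$. On the class defined by $(\mathcal H_1)$–$(\mathcal H_3)$, with $K_0d<1$, it is necessary and sufficient when $K=K_0$ or $K\ge100K_0$. The exact threshold is not determined here for $K_0<K<100K_0$, nor, when $K>K_0$, for the subclass satisfying the secant equation.

## References

[1] I. K. Argyros: New sufficient convergence conditions for the secant method. Czech. Math. J. 55 (2005), 175–187.

[2] I. K. Argyros: Relaxing the convergence conditions for Newton-like methods. J. Appl. Math. Comput. 21 (2006), 119–126.

[3] I. K. Argyros, J. A. Ezquerro, M. A. Hernández-Verón, S. Hilout, Á. A. Magreñán: Enlarging the convergence domain of secant-like methods for equations. Taiwanese J. Math. 19 (2015), 629–652.

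[4] I. K. Argyros, S. George: Extending the solvability of equations using secant-type methods in Banach space. J. Numer. Anal. Approx. Theory 50 (2021), 97–107.

[5] I. K. Argyros, S. Hilout: Weaker convergence conditions for the secant method. Appl. Math. 59 (2014), 265–284.

[6] A. Dubin: An improved convergence theorem for the Newton method under relaxed continuity assumptions. arXiv:1503.03543 (2015).

[7] J. M. Gutiérrez, M. A. Hernández: Newton's method under weak Kantorovich conditions. IMA J. Numer. Anal. 20 (2000), 521–532.

[8] M. A. Hernández, M. J. Rubio: Semilocal convergence of the secant method under mild convergence conditions of differentiability. Comput. Math. Appl. 44 (2002), 277–285.

[9] L. V. Kantorovich, G. P. Akilov: Functional Analysis. 2nd ed., Pergamon Press, Oxford, 1982.

[10] F.-A. Potra: Sharp error bounds for a class of Newton-like methods. Libertas Math. 5 (1985), 71–84.

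[11] F.-A. Potra, V. Pták: Nondiscrete Induction and Iterative Processes. Research Notes in Mathematics 103, Pitman, Boston, 1984.
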